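# A Sharp Replication Threshold for Linear Regression with Adaptive Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattimore (2023) showed that $n$ adaptively chosen covariates in $\mathbb R^{d+1}$ can inflate the squared error of every estimator of a linear functional by a factor of order $d\log n$. We determine how much independent replication this lower bound survives. Suppose that one protocol is run $m$ times with Gaussian noise and that every run has nominal standard error at most $\sigma$. If $m\le d$ and $n$ exceeds a polynomial in $d$, then for every estimator there are a protocol and a parameter, with bounded covariates and bounded norm, that force an error of order $\sigma\sqrt{d\log(n)/m}$ with constant probability. For $m\le d/2$ a single known protocol suffices. With $d+1$ runs the horizon disappears: at constant confidence, a determinantal estimator has error $O(\sigma\sqrt{d\log(2d)})$ for every protocol and parameter. With order $d\log^3(2d)$ runs the fixed-design error $O(\sigma/\sqrt m)$ is attainable.

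## 1. Introduction

A *protocol* is a possibly randomised rule that selects a covariate in $\mathbb R^p$, where $p=d+1\ge2$, from the earlier covariates and responses. The same protocol is run $m$ times independently. Run $i$ produces $(x_{it},y_{it})_{t=1}^n$ with

$$y_{it}=\langle x_{it},\theta_\star\rangle+\varepsilon_{it},$$

where $\theta_\star\in\mathbb R^p$ is common to all runs and $\varepsilon_{it}$ is a standard Gaussian independent of $x_{it}$ and the past. The runs do not communicate. From their combined data we wish to compute an estimate $\mathcal E$ of $\langle v,\theta_\star\rangle$, where $v=(1,0,\dots,0)$.

**Performance measure** Let $D_i=\sum_t x_{it}x_{it}^\top$. The *nominal standard error* of run $i$ is $s_i=\|v\|_{D_i^{-1}}$, with $s_i=\infty$ if $D_i$ is singular. We measure errors on the event

$$\Omega_\sigma=\{s_i\le\sigma\text{ for every run }i\}.$$

Some such restriction is needed to give replication a meaning, since a protocol that stays idle with probability $1-1/m$ is hardly replicated at all.

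For deterministic covariates, pooled least squares has variance at most $\sigma^2/m$ when $\Omega_\sigma$ holds. We therefore define the price of adaptivity $\mathfrak P(m,d,n)$ as the infimum of those $R$ for which some estimator satisfies

$$\mathbb P\left(\Omega_\sigma\text{ and }(\mathcal E-\langle v,\theta_\star\rangle)^2>\frac{R\sigma^2}{m}\right)\le\frac14$$

for all $\sigma>0$, all $\|\theta_\star\|\le2$ and all protocols with $\|x_{it}\|\le3$.

On $\Omega_\sigma$ we have $\sum_iD_i\succeq mvv^\top/\sigma^2$. Applying the ridge regression bound of Abbasi-Yadkori et al. (2011, Theorem 2) to the concatenated runs gives

$$\mathfrak P(m,d,n)\le\left(2+\sqrt{2\log4+p\log(1+9mn/p)}\right)^2.\tag{1}$$

This bound ignores the independence of the runs. We show that nothing is lost by ignoring it until the number of runs reaches the dimension, and that the dependence on $n$ then vanishes at once.

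| Number of runs | Price $\mathfrak P(m,d,n)$ | Source |
|---|---|---|
| $m\le d$ | $\Theta(d\log n)$ for $n\ge(2d)^C$ | Theorem 1 and (1) |
| $m\ge d+1$ | $O(d^2\log^4(2d))$ for all $n$ | Theorems 2 and 5 |
| $m\ge Cd\log^3(2d)$ | $O(1)$ for all $n$ | Theorem 5 |

The same threshold governs runs of infinite length. Vanishing standard errors suffice for consistent estimation under an unknown protocol if and only if $m\ge d+1$, and in that case a bound of iterated logarithm type holds (Corollary 4).

**A note on the set-up** The norm bounds in the definition of $\mathfrak P$ are there to make (1) applicable. Our lower bound respects them. Theorems 2 and 5 need no bound on the covariates, the parameter or the condition numbers of the design matrices.

**Motivation and related work** The usual response to a doubtful experiment is to repeat it, so it is natural to ask whether lower bounds for adaptive designs withstand repetition.

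Lai and Wei (1982) showed that least squares can be inconsistent even when the smallest eigenvalue of the design matrix diverges. Lattimore (2023) proved a lower bound of order $d\log n$ for all estimators in continuous time, and deduced that a law of the iterated logarithm fails beyond dimension one. Khamaru et al. (2025) give a discrete-time lower bound in finite dimension, and Hu and Simchi-Levi (2026) give one for kernel ridge regression. Lin et al. (2023) study designs in which only some coordinates are adaptive. Chen et al. (2026) rule out nontrivial scale-invariant self-normalised bounds for general covariates in dimension two and higher. All of these results concern a single adaptive sequence.

Two works on independent sequences are close to ours. Tu et al. (2024) show that, under a small-ball condition, least squares attains the prediction risk of independent data once the number of trajectories is of the order of the dimension. We study a single functional and assume nothing of this kind, and here least squares keeps a dependence on $n$ for every $m$. Mikusheva et al. (2025) construct leave-out instruments for clustered data with one partially exogenous regressor and non-random controls. Their estimators are ratios whose error has a numerator of mean zero. The estimator in Section 4 is built on the same principle, but permits every coordinate to be adaptive. We are not aware of earlier work that identifies the threshold $d+1$ for the dependence on the horizon.

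**Notation** We write $\|x\|_A^2=x^\top Ax$, $\mathbb 1$ for the identity matrix and $\preceq$ for the Loewner order. For invertible $D\succeq 0$, the conditions $\|v\|_{D^{-1}}\le\sigma$ and $vv^\top\preceq\sigma^2D$ are equivalent. Let $S_i=\sum_tx_{it}y_{it}$ and $\xi_i=\sum_tx_{it}\varepsilon_{it}$, so that $S_i=D_i\theta_\star+\xi_i$. The letters $c$ and $C$ denote positive universal constants.

## 2. Construction

Lattimore's design confuses $\theta_\star=\mathbf 0$ with $\theta_\star=(1,\varphi)$ for Gaussian $\varphi$. Its first covariate cancels a running estimate of the contribution of $\varphi$, so that the responses look like noise in both cases. A second run exposes this, because the two running estimates approach each other only when $\theta_\star\ne\mathbf 0$. Letting each run select a random block of coordinates helps only until two runs collide, which happens when $m$ is of order $\sqrt d$.

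We keep the cancellation and make two changes. Each run works along random directions, which remain linearly independent until there are more of them than dimensions. The running estimates are also started from accurate initial values whose joint law is the same under both hypotheses. Agreement between runs on a coarse scale is then uninformative, while on a fine scale no run can check another.

Let $q\ge m$ and $r=\lfloor q/m\rfloor$. Let $h\ge2$ and $K\ge1$ be integers and put $T=4^Kh$. Draw a single vector $\varphi\sim\mathcal N(\mathbf 0,\mathbb 1/(100q))$ in $\mathbb R^q$.

**A known protocol** Take $q=\lfloor d/2\rfloor$ and write vectors in $\mathbb R\times\mathbb R^q\times\mathbb R^q$, with an extra zero coordinate if $d$ is odd. The hypotheses are

$$H_0:\ \theta_\star=(0,\varphi,\mathbf 0),\qquad H_1:\ \theta_\star=(1,\mathbf 0,\varphi).$$

A run begins with the $p$ standard basis vectors divided by $h$. These rounds only serve to make $D_i$ invertible. The run then performs $r$ blocks of $T$ rounds and uses the covariate $\mathbf 0$ afterwards. Each block draws a fresh $b$ uniformly from the unit sphere of $\mathbb R^q$ and has two phases.

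1. In rounds $1,\dots,h$ of the block, use $x_t=(0,b,b)$. Let $\mu_h$ be the average response.
2. In rounds $t=h+1,\dots,T$, use $x_t=(-\mu_{t-1},\mathbf 0,b)$ and set $\mu_t=\mu_{t-1}+y_t/t$.

The first phase measures $\langle b,\varphi\rangle$ under both hypotheses. Under $H_0$ it measures a decoy that plays no part in the second phase.

**An unknown protocol** The decoy can be stored in the protocol instead of the parameter, which frees half of the coordinates. Take $q=d$ and

$$H_0:\ \theta_\star=\mathbf 0,\qquad H_1:\ \theta_\star=(1,\varphi).$$

The protocol is now indexed by $\varphi$. It simulates the first-phase responses $\langle b,\varphi\rangle+\varepsilon_t$ privately and uses $x_t=(-\mu_{t-1},b)$ in the second phase.

**Theorem 1** *Suppose that $m\le d$ and $n\ge(2d)^C$. There is a $\sigma\in(0,1]$ such that for every estimator there are a protocol with $\|x_{it}\|\le3$ and a parameter with $\|\theta_\star\|\le2$ for which*

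$$\mathbb P\left(\Omega_\sigma\text{ and }|\mathcal E-\langle v,\theta_\star\rangle|\ge c\,\sigma\sqrt{\frac{d\log n}{m}}\right)\ge\frac13 .$$

*If $m\le d/2$, then the protocol can be fixed before the estimator is chosen.*

Comparison with (1) shows that, in this range, ridge regression on the concatenated data is optimal up to a constant factor.

## 3. Proof of Theorem 1

We use the known protocol if $m\le d/2$ and the unknown protocol otherwise. One argument covers both. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of all the data under $H_0$ and $H_1$, averaged over $\varphi$. There are $N=mr\le q$ blocks in total. We first show that the two laws are close, then that every run has a small standard error, and finally we bound the norms.

**Step 1: The laws are close** Consider one block. Put $\psi=\langle b,\varphi\rangle$ and let $\bar\varepsilon_t$ be the average of its first $t$ noise variables. Under both hypotheses $\mu_h=\psi+\bar\varepsilon_h$.

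Under $H_0$ the second-phase responses are $y_t=\varepsilon_t$. Under $H_1$ they are $y_t=\psi-\mu_{t-1}+\varepsilon_t$, and induction gives

$$\mu_t=\psi+\bar\varepsilon_t,\qquad y_t=\varepsilon_t-\bar\varepsilon_{t-1}.$$

These responses are independent, because $\bar\varepsilon_{t-1}$ is uncorrelated with every combination of $\varepsilon_1,\dots,\varepsilon_{t-1}$ whose coefficients sum to zero. Their variances are $1+1/(t-1)$.

Let $B\in\mathbb R^{N\times q}$ have the directions of all the blocks as its rows. Let $z\in\mathbb R^N$ collect the values $\mu_h$, and let $y$ collect all second-phase responses. Under either hypothesis,

$$z=B\varphi+e,\qquad e\sim\mathcal N(\mathbf 0,\mathbb 1/h),\qquad (e,y)\text{ is independent of }(B,\varphi).$$

The data are determined by $(B,z,y)$, the first-phase residuals $\varepsilon_t-\bar\varepsilon_h$ and the responses in the $p$ initial rounds of each run. The residuals are independent of everything else in this list and have the same law under both hypotheses, so we ignore them.

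Recall that $\mathrm{TV}(\mathcal N(a,\Sigma),\mathcal N(\mathbf 0,\Sigma))\le\|a\|_{\Sigma^{-1}}/2$. Replacing the initial responses by pure noise therefore changes either law by at most $\sqrt m\,\mathbb E\|\theta_\star\|/(2h)\le\sqrt m/h$.

Next we replace $z$ by $B\varphi$. Given $B$, the covariance of $B\varphi$ is $\Sigma=BB^\top/(100q)$. Conditioning on $(e,y)$ as well and then averaging shows that, for this $B$, the replacement costs at most

$$\tfrac12\mathbb E\big[\|e\|_{\Sigma^{-1}}\mid B\big]\le\tfrac12\sqrt{\operatorname{tr}(\Sigma^{-1})/h}.\tag{2}$$

The $j$th diagonal entry of $(BB^\top)^{-1}$ is the inverse squared distance from row $j$ to the span of the other rows. Since $N\le q$, this span has a unit normal $u$ that is independent of row $j$. A uniform unit vector $b$ satisfies $\mathbb P(|\langle b,u\rangle|\le a)\le a\sqrt q$. Hence all the distances exceed $h^{-1/4}$, except with probability at most $N\sqrt q\,h^{-1/4}$. When they do, (2) is at most $5qh^{-1/4}$.

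After these replacements, the two laws differ only in the variances of the coordinates of $y$. The relative entropy of $\mathcal N(0,1+a)$ with respect to $\mathcal N(0,1)$ is at most $a^2/4$ for $a\ge 0$. The total relative entropy is thus at most $N\sum_{t\ge h}1/(4t^2)\le N/(2h)$. By Pinsker's inequality and the triangle inequality,

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le Cd^{3/2}h^{-1/4}.\tag{3}$$

This bound does not depend on $K$.

**Step 2: Every run is informative** We have $s_i^{-2}=\min\{\|u\|_{D_i}^2:u_1=1\}$. Each block therefore contributes at least $\min_a\sum_{t=h}^{T-1}(\mu_t-a)^2$ to $s_i^{-2}$.

Divide the range of summation into the $K$ windows $[k,4k)$ with $k=h,4h,\dots,4^{K-1}h$. Pairing $t$ with $t+2k$ gives, for every $a$,

$$\sum_{t=k}^{4k-1}(\mu_t-a)^2\ge\frac12\sum_{t=k}^{2k-1}(\mu_{t+2k}-\mu_t)^2\ge\frac k2g_k^2,
\qquad g_k=\frac1k\sum_{t=k}^{2k-1}(\mu_{t+2k}-\mu_t).$$

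The variable $g_k$ is a linear combination of the $y_t$ with $k<t<4k$. The coefficient of $y_t$ is $1/t$ whenever $2k\le t\le3k$. Under either hypothesis the $g_k$ are thus independent centred Gaussians, with variances at least $1/(9k)$. Summing over windows and blocks,

$$s_i^{-2}\ge\chi_i^2/18,\tag{4}$$

where $\chi_i^2$ is a chi-squared variable with $rK$ degrees of freedom. It falls below $rK/2$ with probability at most $e^{-rK/16}$ (Laurent and Massart, 2000, Lemma 1). With $\sigma^2=36/(rK)$ we obtain $\mathbb P_0(\Omega_\sigma)\ge1-me^{-K/16}$.

**Step 3: Boundedness and conclusion** Markov's inequality gives $\mathbb P(\|\varphi\|>1)\le0.01$. Under $H_0$, the process $\mu_t-\psi$ is a centred martingale with variance at most $2/h$. By Kolmogorov's inequality it leaves $[-1,1]$ with probability at most $2/h$. Let $G$ be the event that $\Omega_\sigma$ holds and that every $\mu_t$ used in a covariate lies in $[-2,2]$. Then

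$$\mathbb P_0(G)\ge0.99-2N/h-me^{-K/16}.$$

Choose $h=\lceil\sqrt n\rceil$ and $K=\lfloor\frac14\log_4n\rfloor$. If $n\ge(2d)^C$ with $C$ large enough, then $p+rT\le n$, $\sigma\le1$, $\mathbb P_0(G)\ge0.98$, and the right-hand side of (3) is at most $0.02$. Since $G$ is determined by the data,

$$\mathbb P_0(G,\ \mathcal E\ge1/2)+\mathbb P_1(G,\ \mathcal E<1/2)\ge0.96 .$$

One of the two terms is at least $0.48$. For the corresponding hypothesis there is a fixed $\varphi$ with $\|\varphi\|\le1$ such that, with probability at least $0.47$, the event $G$ holds and

$$|\mathcal E-\langle v,\theta_\star\rangle|\ge\frac12=\frac{\sigma\sqrt{rK}}{12}\ge c\,\sigma\sqrt{\frac{d\log n}{m}} .$$

The last inequality uses $r\ge d/(6m)$. Finally, modify the protocol by clipping the first coordinate of each covariate to $[-2,2]$. This changes nothing on $G$ and ensures that $\|x_{it}\|\le3$. ∎

## 4. One more run

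Jacobi (1841) expressed least squares as an average of the exact fits to all sets of $p$ observations, weighted by squared determinants. See Dereziński and Warmuth (2018) for a modern account. We restrict this average to sets whose observations come from different runs.

Call a set of observations a *transversal* if it contains at most one observation from each run. Let $X_U$ be the matrix whose rows are the covariates in a transversal $U$. When $|U|=d$, define $u_U\in\mathbb R^p$ by $\langle u_U,x\rangle=\det[X_U;x^\top]$. With all sums ranging over transversals, put

$$Z=\sum_{|U|=p}\det(X_U)^2,\qquad W=\sum_{|U|=d}u_Uu_U^\top,\qquad W_i=\sum_{\substack{|U|=d\\U\text{ avoids run }i}}u_Uu_U^\top .$$

If at least $p$ runs have invertible design matrices, then a nonsingular transversal can be chosen greedily, so $Z>0$. The *transversal estimator* is

$$\tilde\theta=\frac1Z\sum_{i=1}^mW_iS_i ,$$

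with $\tilde\theta=\mathbf 0$ if $Z=0$. For a straight-line fit from two runs, its slope is a weighted average of the slopes between a point of the first run and a point of the second.

**Theorem 2** *Suppose that $m\ge d+1$. For every $n$, every protocol, every $\theta_\star\in\mathbb R^p$, every $\sigma>0$ and every $\delta\in(0,1)$,*

$$\mathbb P\left(\Omega_\sigma\text{ and }|\langle v,\tilde\theta-\theta_\star\rangle|>\sigma\sqrt{2p\log(2m/\delta)}\right)\le\delta .$$

*This remains true if different runs use different protocols.*

Using only $p$ of the runs gives $\mathfrak P(m,d,n)\le2mp\log(8p)$. In particular, Theorem 1 cannot be extended to $m=d+1$. The proof rests on three algebraic facts.

**Lemma 3** *Let $Z_i=\operatorname{tr}(W_iD_i)$ and $\alpha_i=v^\top W_iv$. The following hold:*

*(a) $Z_i\le Z$ and $\sum_iZ_i=pZ$.*

*(b) $\sum_iW_iD_i=Z\,\mathbb 1$.*

*(c) On $\Omega_\sigma$, $\sum_i\alpha_i\le\sigma^2Z$.*

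**Proof** The quantity $Z_i$ is the sum of $\det(X_U)^2$ over the transversals of size $p$ that meet run $i$. Each such transversal meets $p$ runs, which proves (a).

For (b), group the terms of $\sum_iW_iD_i$ by transversals $U$ of size $p$. The contribution of $U$ is

$$\sum_{j\in U}\langle u_{U\setminus j},x_j\rangle\,u_{U\setminus j}\,x_j^\top,\qquad\text{where }\langle u_{U\setminus j},x_j\rangle=\pm\det X_U .$$

This vanishes if $X_U$ is singular. Otherwise the vectors $u_{U\setminus j}/\langle u_{U\setminus j},x_j\rangle$ form the basis dual to $(x_j)_{j\in U}$, and the contribution is $\det(X_U)^2\,\mathbb 1$.

For (c), note that a determinant is linear in each row. Hence $Z$ and all the $\alpha_j$ depend on run $i$ only through $D_i$. On $\Omega_\sigma$ the matrix $D_i-vv^\top/\sigma^2$ is positive semidefinite. We may therefore replace the covariates of each run by a list with the same design matrix whose first member is $v/\sigma$. The transversals containing the first member of run $i$ then contribute $\alpha_i/\sigma^2$ to $Z$. Those containing two first members contribute zero, so nothing is counted twice. ∎

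**Proof of Theorem 2** By Lemma 3(b), whenever $Z>0$,

$$\tilde\theta-\theta_\star=\frac1Z\sum_iW_i\xi_i .\tag{5}$$

The matrix $W_i$ is independent of run $i$. Conditionally on the other runs, $\langle W_iv,\xi_i\rangle$ is therefore the final value of a scalar martingale. By Cauchy–Schwarz its predictable quadratic variation is

$$\sum_t\langle W_iv,x_{it}\rangle^2\le\alpha_i\sum_t\|x_{it}\|_{W_i}^2=\alpha_iZ_i .$$

Let $L=\log(2m/\delta)$ and $\kappa=\sigma\sqrt{2L/p}$. If $\alpha_i=0$ the martingale vanishes. Otherwise apply Fact 6 of Appendix A with $\gamma=\kappa/\alpha_i$, which is determined by the other runs. By a union bound, with probability at least $1-\delta$,

$$|\langle W_iv,\xi_i\rangle|\le\frac{L\alpha_i}{\kappa}+\frac{\kappa Z_i}{2}\qquad\text{for all }i .$$

Sum over $i$ and divide by $Z$. On $\Omega_\sigma$, parts (a) and (c) of Lemma 3 bound the result by $L\sigma^2/\kappa+\kappa p/2=\sigma\sqrt{2pL}$. ∎

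**Infinite runs** Let the runs continue indefinitely. Write $s_i(t)$ for the nominal standard error of run $i$ after $t$ rounds, and let $\sigma_t=\max_is_i(t)$.

**Corollary 4** *Let the protocol be unknown and place no bounds on the covariates or the parameter.*

*(a) If $m=d+1$, then there are estimators $(\mathcal E_t)$ such that, for every protocol, parameter and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\mathcal E_t-\langle v,\theta_\star\rangle|\le2\sigma_t\sqrt{2p\log\left(\frac{4p\log_2^2(1/\sigma_t)}{\delta}\right)}\qquad\text{for all }t\text{ with }\sigma_t\le1/2 .$$

*(b) Estimators that converge almost surely to $\langle v,\theta_\star\rangle$ whenever $\sigma_t\to0$ almost surely exist if and only if $m\ge d+1$.*

**Proof** For $k\ge1$, stop each run when $s_i(t)\le2^{-k}$ first holds, and let $\tilde\theta_k$ be the transversal estimator of the stopped runs. Stopping amounts to using zero covariates, so Theorem 2 applies at every horizon with $\sigma=2^{-k}$ and failure probability $\delta/(k(k+1))$. Let the horizon tend to infinity and take a union bound over $k$. Part (a) follows on setting $\mathcal E_t=\langle v,\tilde\theta_k\rangle$ with $k=\lfloor\log_2(1/\sigma_t)\rfloor$. Since $\delta$ is arbitrary, this also proves sufficiency in (b).

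For $m\le d$, use the unknown protocol of Section 2 with one block per run and $K=\infty$. By (4), $\sigma_t\to0$ almost surely under both hypotheses and for every $\varphi$. A consistent estimator would make $\mathbb P_0$ and $\mathbb P_1$ mutually singular, which contradicts (3) when $h$ is large. ∎

**Pooled least squares** The restriction to transversals is essential. Take $d=1$ and any $m\ge2$. Apply Theorem 1 to least squares from a single run, obtaining $\sigma$, $\theta_\star$ and a hard protocol. Now let each run follow that protocol with probability $1/m$. Otherwise let it use a fixed design with $D_i=\operatorname{diag}(\sigma^{-2},\zeta)$.

With probability at least $1/e$ exactly one run is hard. As $\zeta\to0$, the pooled estimate becomes a weighted average of that run's estimate and an independent unbiased Gaussian estimate. On $\Omega_\sigma$ the first weight is at least $1/m$, and the two errors have the same sign with probability $1/2$. For small $\zeta$, with probability at least $1/20$, the event $\Omega_\sigma$ holds and the pooled error is at least $c\sigma\sqrt{\log n}/m$. No fixed number of runs frees least squares from the horizon.

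## 5. Many runs

Theorem 2 removes the horizon but leaves a polynomial in $d$. A polylogarithmic factor more runs removes that too, even if only half of the runs are informative.

**Theorem 5** *Let $\delta\in(0,1/2]$ and $m\ge Cd\log^3(2d)\log(1/\delta)$. There is an estimator with the following property. For every $n$, every protocol common to the runs, every $\theta_\star\in\mathbb R^p$ and every finite $\sigma$ with $\mathbb P(s_1\le\sigma)\ge1/2$, with probability at least $1-\delta$,*

$$|\mathcal E-\langle v,\theta_\star\rangle|\le C\sigma\sqrt{\frac{\log(1/\delta)}{m}} .$$

If $\mathbb P(s_1\le\sigma)<1/2$, then $\mathbb P(\Omega_\sigma)\le2^{-m}$. Theorem 5 therefore gives the last row of the table in the introduction. Together with Theorem 2 it gives the middle row.

The proof is in Appendix B. The transversal estimator supplies a starting point whose error does not depend on $n$. We then take $O(\log m)$ Newton steps, estimating the Hessian and the gradient from separate fresh runs. Removing bias through products of independent errors is familiar from higher-order influence functions (Robins et al., 2008). The difficulty here is that the design matrices need not concentrate or even have a mean. We stop each run before its leverage becomes large, and show that most runs are never stopped.

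## 6. Discussion

The lower bound of Lattimore (2023) extends, with no loss in order, to $d$ replications of an unknown protocol in dimension $d+1$, and no further. Three questions remain.

**The intermediate range** We have not determined the order of $\mathfrak P(m,d,n)$ for $d<m<Cd\log^3(2d)$. In particular, we do not know whether $2d$ runs already give a constant price.

**Known protocols** For a single known protocol, Theorem 1 covers $m\le d/2$, while Theorem 2 applies from $m=d+1$. Knowledge of the protocol can thus change the threshold by at most a factor of about two. We do not know whether it changes it at all.

**Computation** The transversal estimator is a rational function of the statistics $(S_i,D_i)$ and can be evaluated in polynomial time for fixed $d$. In general $Z$ is a sum of mixed discriminants, which include permanents as a special case. We make no claim of efficiency in high dimension.

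## Appendix A. Technical lemmas

**Fact 6** *Let $X=\sum_ta_t\varepsilon_t$ and $V=\sum_ta_t^2$ be finite sums, where $(a_t)$ is predictable and each $\varepsilon_t$ is a standard Gaussian independent of the past. For fixed $\gamma,L>0$,*

$$\mathbb P(|X|>L/\gamma+\gamma V/2)\le2e^{-L}.$$

This is Markov's inequality applied to $\exp(\pm\gamma X-\gamma^2V/2)$.

**Fact 7** (Tropp, 2012, Theorem 1.1) *Let $Y_1,\dots,Y_k$ be i.i.d. positive semidefinite $p\times p$ matrices with invertible mean $\bar Y$, and suppose that $Y_i\preceq R\bar Y$ almost surely. For $\eta\in(0,1)$, with probability at least $1-2p\exp(-\eta^2k/(3R))$,*

$$(1-\eta)\bar Y\preceq\frac1k\sum_iY_i\preceq(1+\eta)\bar Y .$$

The next lemma is a form of the standard exchangeability argument for leverage scores (Cohen et al., 2015).

**Lemma 8** *Let $Y_0,\dots,Y_k$ be i.i.d. positive semidefinite $p\times p$ matrices. Let $Q\succeq0$ be fixed and $A=Q+\frac1k\sum_{i=1}^kY_i$. For $0<\rho\le k$,*

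$$\mathbb P\big(A\text{ is invertible and }\operatorname{tr}(A^{-1}Y_0)>\rho\big)\le2p/\rho .$$

**Proof** Let $H=kA+Y_0$, with pseudo-inverse $H^+$. The variables $\operatorname{tr}(H^+Y_i)$ are exchangeable and sum to at most $p$, so each has mean at most $p/k$. Suppose that $A$ is invertible and $a=\operatorname{tr}(A^{-1}Y_0)>\rho$. Then $H\preceq(k+a)A$, and so $\operatorname{tr}(H^{-1}Y_0)\ge a/(k+a)\ge\rho/(2k)$. Markov's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 5

It suffices to obtain error $C\sigma/\sqrt M$ with probability $3/4$ from $M\ge C_0p\log^3(2p)$ runs. The theorem then follows from Hoeffding's inequality by taking the median over $\lceil8\log(1/\delta)\rceil$ disjoint batches. Set

$$J=\lceil2\log_2M\rceil,\qquad k=\left\lfloor\frac M{12J}\right\rfloor,\qquad k_j=k+\left\lceil\frac{2^{j-J}M}{8}\right\rceil,\qquad\rho=C_1pJ,\qquad\eta=\frac1{100}.$$

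We first choose $C_1$ large and then $C_0$ large. This makes $pJ/\rho$ as small as we wish, and makes $k/\rho$ exceed any desired multiple of $\log M$. In particular $\rho\le k\le M$.

**Step 1: The estimator** Use $k$ *pilot* runs to compute $Z$, $W$ and the transversal estimator $\theta_0$. Call a further run with design matrix $D$ *covered* if $\operatorname{tr}(WD)\le Z$. From $k$ new *reference* runs form

$$A_0=\frac1k\sum_{i\text{ covered}}D_i .$$

If $Z=0$ or $A_0$ is singular, call the outcome *degenerate* and reset $A_0=\mathbb 1$.

Let $D(t)$ denote the design matrix of a run after $t$ rounds. Given $A_0,\dots,A_j$, the *$j$-truncation* of the run retains observation $t$ exactly when

$$\operatorname{tr}(A_l^{-1}D(t))\le\rho\qquad\text{for all }l\le j .$$

This decision is made before the response in round $t$ is seen. The truncated design matrix $D^{(j)}$ satisfies $D^{(j)}\preceq\rho A_j$ and is decreasing in $j$.

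At stage $j=1,\dots,J$, take two new groups of $k_j$ runs and apply the $(j-1)$-truncation to them. Let $G_j$ be the average design matrix of the first group. Let $G_j'$, $S_j'$ and $\xi_j'$ be the averages of the truncated $D_i$, $S_i$ and $\xi_i$ over the second group. Define

$$A_j=\eta A_{j-1}+G_j,\qquad\theta_j=\theta_{j-1}+A_j^{-1}(S_j'-G_j'\theta_{j-1}).$$

The estimate is $\langle v,\theta_J\rangle$. It uses $2k+2\sum_jk_j\le M$ runs. Write $e_j=\theta_j-\theta_\star$.

**Step 2: Few runs are truncated** Adding a fresh run to the pilot group increases $Z$ by $\operatorname{tr}(WD)$. The run is therefore uncovered exactly when its share $Z_i/Z$ in the enlarged group exceeds $1/2$. By Lemma 3(a), at most $2p$ of the $k+1$ runs have such a share. By exchangeability, a fresh run is uncovered with probability at most $2p/k$.

Each run has an invertible design matrix with probability at least $1/2$. Markov's and Chebyshev's inequalities show that, except with probability $O(p/k)$, at least $p$ pilot runs are invertible and some reference run is both invertible and covered. Hence the outcome is degenerate with probability $O(p/k)$.

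Suppose that the $(J-1)$-truncation alters a fresh run. There is then a first $j$ with $\operatorname{tr}(A_j^{-1}D)>\rho$.

- For $j=0$, condition on the pilot runs and apply Lemma 8 to the matrices $D\,\mathbf 1\{\text{covered}\}$.
- For $j\ge1$ we have $D=D^{(j-1)}$. Condition on $A_0,\dots,A_{j-1}$ and apply Lemma 8 to the matrices $D^{(j-1)}$ with $Q=\eta A_{j-1}$.

A fresh run is thus altered with probability at most $O(p/k)+2pJ/\rho=O(pJ/\rho)$.

By Markov's and Chebyshev's inequalities again, with probability at least $0.99$, a quarter or more of the runs in the first group of stage $J$ are unaltered and have $s_i\le\sigma$. Then $A_J\succeq vv^\top/(4\sigma^2)$, that is,

$$\|v\|_{A_J^{-1}}\le2\sigma .\tag{6}$$

**Step 3: The initial error** Fix a reference run with design matrix $D$ and a pilot run $i$. Put $a=\operatorname{tr}(W_iD)$, which is independent of run $i$. Then $\|W_i\xi_i\|_D^2\le a\|\xi_i\|_{W_i}^2$, so we may assume that $a>0$. If the reference run is covered, then $a\le Z$ because $W_i\preceq W$. Since also $Z_i\le Z$,

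$$\frac{\|W_i\xi_i\|_D^2}{Z^2}\le\frac{4a\|\xi_i\|_{W_i}^2}{(a+Z_i)^2}.\tag{7}$$

Condition on all runs other than $i$. Let $q_t=\sum_{l\le t}\|x_{il}\|_{W_i}^2$, which is predictable and increasing with $q_n=Z_i$. Let $\xi_i(t)$ be the partial sums of $\xi_i$. In round $t$, the conditional expected increase of $\|\xi_i(t)\|_{W_i}^2/(a+q_t)^2$ is at most $(q_t-q_{t-1})/(a+q_t)^2$. These bounds sum to at most $1/a$, so the right-hand side of (7) has mean at most $4$.

By (5) and Cauchy–Schwarz, averaging over the reference runs gives

$$\mathbb E\big[\|e_0\|_{A_0}^2\mathbf 1\{\text{not degenerate}\}\big]\le4k^2 .$$

Consequently, with probability at least $0.98$,

$$\|e_0\|_{A_0}\le20k .\tag{8}$$

**Step 4: Each stage contracts** Given $A_0,\dots,A_{j-1}$, let $\bar D_j$ be the mean of $D^{(j-1)}$ for a fresh run, and put $\bar A_j=\eta A_{j-1}+\bar D_j$. The matrices $\eta A_{j-1}+D^{(j-1)}$ have mean $\bar A_j$ and are bounded by $(1+\rho/\eta)\bar A_j$. By Fact 7, except with probability $4pJ\exp(-ck/\rho)\le0.01$, for every $j$ both $A_j$ and $\eta A_{j-1}+G_j'$ lie between $(1-\eta)\bar A_j$ and $(1+\eta)\bar A_j$. On this event,

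$$-3\eta A_j\preceq G_j-G_j'\preceq3\eta A_j,\qquad G_j'\preceq2A_j .$$

For $j\ge2$, the nesting of the truncations gives $\bar D_j\preceq\bar D_{j-1}\preceq A_{j-1}/(1-\eta)$, and hence $A_j\preceq2A_{j-1}$. For $j=1$ we have $A_1\preceq2\rho A_0$.

The errors satisfy

$$e_j=F_je_{j-1}+A_j^{-1}\xi_j',\qquad F_j=A_j^{-1}(\eta A_{j-1}+G_j-G_j').$$

Since $A_j\succeq\eta A_{j-1}$, every vector $u$ obeys

$$\|F_ju\|_{A_j}\le\sqrt\eta\,\|u\|_{A_{j-1}}+3\eta\|u\|_{A_j}\le
\begin{cases}\frac12\|u\|_{A_{j-1}}&\text{if }j\ge2,\\[2pt]\frac{\sqrt\rho}{2}\|u\|_{A_0}&\text{if }j=1.\end{cases}\tag{9}$$

**Step 5: The final error** Define $r_J=v$ and $r_{j-1}=F_j^\top r_j$. Unrolling the recursion gives

$$\langle v,e_J\rangle=\langle r_0,e_0\rangle+\sum_{j=1}^J\langle A_j^{-1}r_j,\xi_j'\rangle .\tag{10}$$

On the events of Steps 2 to 4, duality together with (6) and (9) yields $\|r_j\|_{A_j^{-1}}\le2\sigma\,2^{j-J}$ for $j\ge1$. For $j=0$ the same bound holds with an extra factor of $\sqrt\rho$. By (8) and the choice of $J$,

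$$|\langle r_0,e_0\rangle|\le40\sigma k\sqrt\rho\,2^{-J}\le40\sigma/\sqrt M .$$

To control the sum in (10), condition on the pilot runs, the reference runs and the first groups of all stages. This fixes every $A_j$ and every truncation rule. Now reveal the second groups in the order $J,J-1,\dots,1$, one observation at a time. The vector $r_j$ depends only on the conditioning and on $G_{j+1}',\dots,G_J'$, so it is known before group $j$ is revealed. The sum therefore has the form required by Fact 6. On the events above,

$$V=\sum_{j=1}^J\frac{\|A_j^{-1}r_j\|_{G_j'}^2}{k_j}\le\sum_{j=1}^J\frac{8\sigma^2\,4^{j-J}}{2^{j-J}M/8}\le\frac{128\sigma^2}{M}.$$

Apply Fact 6 with $\gamma=\sqrt M/\sigma$ and $L=6$. Outside a further event of probability at most $0.01$, the sum is at most $70\sigma/\sqrt M$ in absolute value. The failure probabilities add up to less than $1/4$, and otherwise $|\langle v,e_J\rangle|\le110\sigma/\sqrt M$. ∎
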